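# Spurious local minima of the distance function in exponential regression: sharp bounds on how close they come to the true parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2023) estimates the parameter of exponential regression by minimizing a smooth Cramér–von Mises distance, which is asymptotically quadratic near the true parameter. We determine how close a spurious local minimum of the limiting distance can come to that parameter. We use Koul's weights and take the worst case over all finite designs whose true rates lie in $[1,R]$. On the log-rate scale, as $R\to\infty$, the answer has exact order $R^{-1/4}$ for Kim's three integrating measures and is $(12+o(1))/\sqrt{\log R}$ for $dy/y$. Under mild growth conditions on the measure, only a point mass improves on the latter order. For every other such measure there is a design on which gradient descent from the origin, with small steps, gets the sign of a log hazard ratio wrong with probability tending to one.

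## 1 Introduction

A constant hazard is the simplest assumption in survival analysis, and it leads to the exponential distribution. Predictors enter by making the log hazard linear in them. For this model, Kim (2023) proposed a minimum distance (MD) estimator whose distance function is smooth in the parameter. He showed that the distance is asymptotically quadratic in a shrinking neighborhood of the true parameter. On that ground he computed the estimator by gradient descent (GD) from the origin.

It is natural to ask how far beyond that neighborhood the good behavior extends, and whether a better integrating measure $H$ would extend it further. Use Koul's weights and suppose that the true rates lie in $[1,R]$. Let $\rho_H(R)$ be the largest radius, on the log-rate scale, within which no design produces a spurious local minimum of the limiting distance. As $R\to\infty$, we prove the following.

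| Integrating measure $H$ | $\rho_H(R)$ | Theorem |
|---|---|---|
| Lebesgue, exponential, or their mixture (Kim's choices) | of exact order $R^{-1/4}$ | 2.1 |
| $dy/y$ | $(12+o(1))/\sqrt{\log R}$ | 2.2 |
| any measure satisfying the growth conditions (h.1)–(h.2), other than a point mass | at most $(93+o(1))/\sqrt{\log R}$ | 2.3 |
| any such measure that is finite near the origin | $o(1/\sqrt{\log R})$ | 2.3 |
| a point mass | $\infty$ | 2.3 |

The worst cases are balanced, stratified two-arm trials, and at the spurious minimum the treatment effect has the wrong sign. Section 3 shows that GD from the origin can be caught near such a minimum. It also shows that, for Kim's measures and for $dy/y$, no other fixed weight matrix proportional to the design matrix avoids spurious minima.

## 2 Minimum distance estimation

### 2.1 Literature review

The MD method goes back to Wolfowitz (1953), and Koul (2002) developed its regression theory through weighted empirical processes. Kim (2026, 2023) placed the parameter in the model distribution function alone, which makes the distance smooth. The quadratic approximation of Kim (2023, Theorem 2.1) is local. It does not exclude local minima at a fixed distance from the true parameter.

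The closest positive results are those of Forneron and Zhong (2023) for moment condition models. They prove global convergence of GD under rank conditions, and local convergence within a radius that depends on the conditioning of the Jacobian. Our statement about point masses is an instance of their just-identified case. Chavent (2009) excludes spurious minima in nonlinear least squares by comparing the velocity and curvature of paths, and our lower bounds follow that idea. The bounds here are uniform over designs and dimensions, and they are matched by examples. We are not aware of an earlier bound on $\rho_H$, or of an earlier example of a spurious minimum of Kim's limiting distance.

Alon, Globerson and Wiesel (2021) showed that a related distance, the maximum mean discrepancy, has no spurious minima in several Gaussian models. Mixture likelihoods can have spurious optima (Jin et al., 2016; Xu, Hsu and Maleki, 2018), and our construction borrows the idea of label switching from mixtures. Passing from the population landscape to the sample landscape is standard; see Mei, Bai and Montanari (2018).

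### 2.2 The distance function and its limit

For a log rate $s$, write $z=e^sy$ and $F_s(y)=1-e^{-z}$. With dots denoting derivatives in $s$, put
$$g_s=\dot F_s=ze^{-z},\qquad \dot g_s=(1-z)g_s,\qquad \ddot g_s=(1-3z+z^2)g_s .$$
Throughout, $H$ is a nonzero Borel measure on $(0,\infty)$ satisfying the following conditions.

**(h.1)** $\int_{[1,\infty)}e^{-\lambda y}\,dH(y)<\infty$ for every $\lambda>0$.

**(h.2)** $\sup_{0<y\le1}H([y,2y])<\infty$.

Condition (h.2) holds for every measure that is finite near the origin, and for $dy/y$. Splitting $(0,1]$ into dyadic intervals gives
$$\sup_{s\ge s_0}\int ze^{-z/2}\,dH<\infty\quad\text{for every }s_0. \tag{2.1}$$
In particular, $s\mapsto F_s-F_0$ is a smooth curve in $L_2(H)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of this space, also for vector-valued functions. Define
$$h(s)=\|g_s\|^2,\qquad q(s)=\min_{c\in\mathbb R}\|\dot g_s-cg_s\|^2 .$$
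Call $H$ *nondegenerate* if it is not concentrated at one point. In that case $q(s)>0$ for all $s$.

A *design* is a finitely supported probability distribution $\xi$ of $x\in\mathbb R^p$ such that $\Sigma=\mathbb E_\xi xx'$ is nonsingular. Let $x_1,\dots,x_n$ take values in its support, with frequencies tending to $\xi$, and let $\mathbf X$ have rows $x_i'$. The responses $Y_i$ are independent and exponential with rates $e^{x_i'\beta_0}$. Kim's distance function is
$$\mathcal L(\beta)=\sum_{j=1}^p\int\Big[\sum_{i=1}^nd_{ij}\{\mathrm I(Y_i\le y)-F_{x_i'\beta}(y)\}\Big]^2dH(y).$$
Kim does not fix the weights $\mathbf D=(d_{ij})$. Except in Section 3.1, we use Koul's choice $\mathbf D=\mathbf X(\mathbf X'\mathbf X)^{-1/2}$, which satisfies Kim's conditions (a.2) and (a.10) on the weights. Define
$$M(\beta)=\big\|\Sigma^{-1/2}\,\mathbb E_\xi[x(F_{x'\beta}-F_{x'\beta_0})]\big\|^2 .$$
A *trap* is a compact convex set $\mathcal T$ such that $\beta_0\notin\mathcal T$ and $\min_{\mathcal T}M<\min_{\partial\mathcal T}M$.

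**Lemma 2.1.** *The function $M$ vanishes only at $\beta_0$. Moreover, $\mathcal L/n$ and its first two derivatives converge in probability to those of $M$, uniformly on compact sets. Hence a trap contains a local minimizer of $M$ and, with probability tending to one, a local minimizer of $\mathcal L$.*

*Proof.* If $\beta\ne\beta_0$, then $\mathbb E_\xi[x'(\beta-\beta_0)(F_{x'\beta}-F_{x'\beta_0})(y)]>0$ for all $y>0$. This proves the first claim.

Let $\Sigma_n=\mathbf X'\mathbf X/n$. Then $\mathcal L(\beta)/n=\|\Sigma_n^{-1/2}(Z_n-\Phi_n(\beta))\|^2$, where
$$Z_n=\frac1n\sum_i x_i\{\mathrm I(Y_i\le\cdot)-F_{x_i'\beta_0}\},\qquad \Phi_n(\beta)=\frac1n\sum_i x_i(F_{x_i'\beta}-F_{x_i'\beta_0}).$$
Since $F_s(1-F_s)\le g_s$, (2.1) gives $\mathbb E\|Z_n\|^2=O(1/n)$. The map $\Phi_n$ is a combination of finitely many fixed smooth maps with convergent coefficients. The remaining claims follow. ∎

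Measure distance by the largest error in a log rate,
$$d(\beta,\beta_0)=\max_{x\in\operatorname{supp}\xi}|x'(\beta-\beta_0)| ,$$
and define
$$\rho_H(R)=\inf d(\beta,\beta_0).$$
The infimum is over all dimensions $p$, all designs, all $\beta_0$ with $1\le e^{x'\beta_0}\le R$ on the support, and all local minimizers $\beta\neq\beta_0$ of $M$. We set $\inf\emptyset=\infty$ and write $\ell=\log R$. The positive constants $c,C$ may depend on $H$ and may change from line to line.

### 2.3 Spurious minima in a stratified design

Let $H$ be nondegenerate. Take $J$ strata with positive proportions $\pi_1,\dots,\pi_J$, each divided equally between two arms. Thus $\xi$ gives mass $\pi_j/2$ to each of $(e_j,\pm1)\in\mathbb R^{J+1}$, where $e_j$ is the $j$th unit vector. The parameter $\beta=(\alpha_1,\dots,\alpha_J,\tau)$ gives the log rates $\alpha_j\pm\tau$. Let $\beta_0=(s_1,\dots,s_J,\tau_0)$. Since $\Sigma=\operatorname{diag}(\pi_1,\dots,\pi_J,1)$,
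$$M(\beta)=\sum_j\pi_j\|A_j\|^2+\Big\|\sum_j\pi_jB_j\Big\|^2, \tag{2.2}$$
where
$$2A_j=F_{\alpha_j+\tau}+F_{\alpha_j-\tau}-F_{s_j+\tau_0}-F_{s_j-\tau_0},$$
$$2B_j=F_{\alpha_j+\tau}-F_{\alpha_j-\tau}-F_{s_j+\tau_0}+F_{s_j-\tau_0}.$$

The first term of (2.2) is even in $\tau$, so only the second identifies the sign of the treatment effect. The second term averages over strata before squaring, and it can be small when the strata have very different time scales. To quantify this, put
$$h_j=h(s_j),\qquad m=\Big\|\sum_j\pi_jg_{s_j}\Big\|^2,\qquad Q=\sum_j\pi_jq(s_j),\qquad \varepsilon=\sqrt{m/Q}.$$
Let $J$, $\pi_j$, $s_j\in[1,\ell-1]$ and a number $K\ge1$ depend on $R$. We need the following conditions as $R\to\infty$ through some unbounded set.

**(c.1)** $\|\dot g_s\|+\|\ddot g_s\|\le K\sqrt{h_j}$ for all $j$ and all $|s-s_j|\le1/K$.

**(c.2)** $m=O(\min_jh_j)$ and $\sum_j\pi_jh_j=O(Q)$.

**(c.3)** $K^2\varepsilon\to0$.

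**Lemma 2.2.** *Assume (c.1)–(c.3), and let $c_0>3\sqrt2$. For large $R$ there are $\tau_0\in(0,1]$ and a trap on which $\tau<0$ and $d(\beta,\beta_0)\le c_0\varepsilon$. Consequently, $\rho_H(R)^2\le(18+o(1))\,m/Q$.*

*Proof.* For $b>\sqrt8$, let
$$G(t)=\tfrac14(t^2-b^2)^2+(t-b)^2,\qquad \frac{dG}{dt}=(t-b)(t^2+bt+2).$$
The function $G$ has a strict local minimum at $t_*=-(b+\sqrt{b^2-8})/2$, and $b-t_*\to3\sqrt2$ as $b\downarrow\sqrt8$. We can therefore fix $b$ and $t_1<t_*<t_2<0$ such that $b-t_1<c_0$ and $G(t_1),G(t_2)>G(t_*)$.

Set $\tau_0=b\varepsilon$, $\tau=t\varepsilon$ and $\alpha_j=s_j+a_j$. Consider the box
$$\mathcal T=\{\beta:\ \max_j|a_j|\le\varepsilon^{3/2},\ t_1\le t\le t_2\}.$$
For large $R$, the true rates lie in $[1,R]$ and $d(\beta,\beta_0)\le c_0\varepsilon$ on $\mathcal T$. We show that no minimizer of $M$ over $\mathcal T$ lies on a face.

By Taylor's theorem and (c.1), uniformly in $j$ and on $\mathcal T$,
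$$A_j=a_jg_{s_j}+\tfrac12(\tau^2-\tau_0^2)\dot g_{s_j}+O(K\varepsilon^3\sqrt{h_j}),\qquad B_j=(\tau-\tau_0)g_{s_j}+O(K\varepsilon^{5/2}\sqrt{h_j}), \tag{2.3}$$
where the remainders are bounded in norm. Dropping them in (2.2) gives
$$M^*=\sum_j\pi_j\big\|a_jg_{s_j}+\tfrac12(\tau^2-\tau_0^2)\dot g_{s_j}\big\|^2+(\tau-\tau_0)^2m .$$
By the triangle inequality, (c.2) and (c.3),
$$|\sqrt M-\sqrt{M^*}|=O\Big(K\varepsilon^{5/2}\Big(\sum_j\pi_jh_j\Big)^{1/2}\Big)=o(\varepsilon^2\sqrt Q). \tag{2.4}$$
For fixed $t$, the function $M^*$ is minimized at
$$a_j=-\tfrac12(\tau^2-\tau_0^2)\langle g_{s_j},\dot g_{s_j}\rangle/h_j=O(K\varepsilon^2)=o(\varepsilon^{3/2}).$$
This point lies in $\mathcal T$, and the minimum equals $Q\varepsilon^4G(t)$ because $m=Q\varepsilon^2$. Comparison with $t=t_*$ through (2.4) excludes the faces $t=t_1$ and $t=t_2$.

For the other faces, differentiate (2.2):
$$\frac1{\pi_j}\frac{\partial M}{\partial\alpha_j}=\langle A_j,\ g_{\alpha_j+\tau}+g_{\alpha_j-\tau}\rangle+\Big\langle\sum_k\pi_kB_k,\ g_{\alpha_j+\tau}-g_{\alpha_j-\tau}\Big\rangle .$$
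Here $g_{\alpha_j\pm\tau}=g_{s_j}+O(K\varepsilon\sqrt{h_j})$ and $A_j=a_jg_{s_j}+O(K\varepsilon^2\sqrt{h_j})$. Since $\varepsilon^2\sqrt Q=\varepsilon\sqrt m$, the estimates used in (2.4) also give
$$\Big\|\sum_k\pi_kB_k\Big\|=O(\varepsilon\sqrt m)=O(\varepsilon\sqrt{h_j}).$$
Therefore
$$\partial M/\partial\alpha_j=2\pi_jh_j\{a_j+O(K\varepsilon^2)\}.$$
When $|a_j|=\varepsilon^{3/2}$, this derivative has the sign of $a_j$, so moving into the box decreases $M$. Thus $\mathcal T$ is a trap. ∎

*Remark 2.1.* Take $J=2$ and $s_1=1$, and suppose that $h_2\to0$. Choose $\pi_1=\sqrt{h_2}$. Then $m=O(h_2)$, $Q\ge q(1)\sqrt{h_2}$ and $\sum_j\pi_jh_j=O(\sqrt{h_2})$. Hence (c.2) holds and $\varepsilon=O(h_2^{1/4})$.

### 2.4 The sharp radius for particular measures

For the lower bounds, take any design and any $\beta\ne\beta_0$. Regard $s=x'\beta_0$ and $\delta=x'(\beta-\beta_0)$ as functions of $x$, and put
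$$\rho=\max|\delta|,\qquad \sigma^2=\mathbb E_\xi\delta^2 .$$
Let $P$ be the orthogonal projection of $L_2(\xi)$ onto the linear functions of $x$. It acts on $L_2(\xi\otimes H)$ at each fixed $y$, and $P\delta=\delta$. In that space, define
$$\gamma(r)=P(F_{s+r\delta}-F_s),\qquad u=\gamma(1),\quad v=\gamma^{(1)}(1),\quad w=\gamma^{(2)}(1).$$

**Lemma 2.3.** *If $\beta$ is a stationary point of $M$, then $\langle u,v\rangle=0$ and*
$$\|u\|^2+\|v\|^2\le\frac{\rho^2}4\max_{0\le r\le1}\mathbb E_\xi\big[\delta^2\|\dot g_{s+r\delta}\|^2\big]. \tag{2.5}$$
*If $\beta$ is a local minimizer, then also $\|v\|^2+\langle u,w\rangle\ge0$.*

*Proof.* We have $M(\beta_0+r(\beta-\beta_0))=\|\gamma(r)\|^2$. The first- and second-order conditions at $r=1$ give the two statements about inner products. Hence $\|u\|^2+\|v\|^2=\|v-u\|^2$. Now (2.5) follows from
$$v-u=\int_0^1r\gamma^{(2)}(r)\,dr,\qquad \gamma^{(2)}(r)=P(\delta^2\dot g_{s+r\delta}).\qquad∎$$

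**Theorem 2.1.** *Let $dH=y^{\kappa-1}k(y)\,dy$, where $\kappa>0$, $k\ge0$ is bounded, and $\inf_{(0,1]}k>0$. Then, for large $R$,*
$$cR^{-\kappa/4}\le\rho_H(R)\le CR^{-\kappa/4}.$$
*The lower bound applies to every stationary point other than $\beta_0$, and the upper bound is attained with $p=3$.*

Kim's measures are $H(y)=y$, $H(y)=1-e^{-\lambda_*y}$ and their mixtures. All of them have $\kappa=1$.

*Proof.* For $s,t\ge-1$ with $|s-t|\le1$,
$$\|g_s\|^2+\|\dot g_s\|^2+\|\ddot g_s\|^2\le Ce^{-\kappa s},\qquad\langle g_s,g_t\rangle\ge ce^{-\kappa s}. \tag{2.6}$$
The first bound follows by substituting $z=e^sy$. The second follows by integrating only over $[e^{-s-2},e^{-s-1}]$.

For the upper bound, use Remark 2.1 with $s_2=\ell-1$. By (2.6), condition (c.1) holds with a constant $K$, and $\varepsilon=O(R^{-\kappa/4})$. Lemma 2.2 applies.

For the lower bound, let $\beta\neq\beta_0$ be stationary. We may assume $\rho\le1$. For integers $-1\le i\le\ell+1$, put
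$$\mu_i=\sigma^{-2}\,\mathbb E_\xi[\delta^2\,\mathrm I(i\le s+\delta<i+1)],\qquad W=\sum_i\mu_i^2e^{-\kappa i}.$$
Project $v=P(\delta g_{s+\delta})$ onto the unit vector $\delta/\sigma$ at each $y$. Since $g\ge0$, (2.6) gives
$$\|v\|^2\ge\sigma^{-2}\big\|\mathbb E_\xi[\delta^2g_{s+\delta}]\big\|^2\ge c\sigma^2W .$$
On the other hand, (2.5), (2.6) and the Cauchy–Schwarz inequality give
$$\|v\|^2\le C\rho^2\sigma^2\sum_i\mu_ie^{-\kappa i}\le C\rho^2\sigma^2\sqrt W .$$
Thus $\rho^4\ge cW$. Finally, $1=(\sum_i\mu_i)^2\le W\sum_ie^{\kappa i}\le CWR^\kappa$. ∎

At $\kappa=0$ the radius decays much more slowly, and the constant can be identified.

**Theorem 2.2.** *If $dH=dy/y$, then $\rho_H(R)\sqrt{\log R}\to12$ as $R\to\infty$.*

*Proof.* For this measure, the norms of $g_s$ and its derivatives do not depend on $s$. Direct integration gives
$$\int g_s\,dH=1,\qquad h(s)=\tfrac14,\qquad\langle g_s,\dot g_s\rangle=0,\qquad q(s)=\|\dot g_s\|^2=\tfrac18 .$$

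For the upper bound, take $\pi_j=1/J$ and equally spaced $s_j\in[1,\ell-1]$. As $J\to\infty$,
$$m\to\frac{\|F_{\ell-1}-F_1\|^2}{(\ell-2)^2}<\frac{\int(F_{\ell-1}-F_1)\,dH}{(\ell-2)^2}=\frac1{\ell-2}.$$
Choose $J$ with $m\le1/(\ell-2)$. Conditions (c.1)–(c.3) hold with a constant $K$, and $Q=1/8$. Lemma 2.2 gives $\rho_H(R)^2\le(144+o(1))/\ell$.

For the lower bound, let $\beta\neq\beta_0$ be a local minimizer with $\rho\le1$. By (2.5),
$$\|u\|^2+\|v\|^2\le\rho^2\sigma^2/32 .$$
The vector $w-2(v-u)=\int_0^1r^2\gamma^{(3)}(r)\,dr$ has norm at most $C\rho^2\sigma$. The second-order condition of Lemma 2.3 therefore gives $2\|u\|^2-\|v\|^2\le C\rho^3\sigma^2$. Consequently,
$$\|2u+v\|^2=2(\|u\|^2+\|v\|^2)+(2\|u\|^2-\|v\|^2)\le\rho^2\sigma^2\big(\tfrac1{16}+C\rho\big). \tag{2.7}$$

Let $I=[e^{-\ell-\sqrt\ell},e^{\sqrt\ell}]$ and $\phi(x,y)=\delta(x)\,\mathrm I(y\in I)$. Then $P\phi=\phi$ and $\|\phi\|^2=\sigma^2(\ell+2\sqrt\ell)$. Uniformly in $t\in[-1,\ell+1]$,
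$$\int_Ig_t\,dH=\exp(-e^{t-\ell-\sqrt\ell})-\exp(-e^{t+\sqrt\ell})=1-o(1).$$
Hence $\langle\phi,\gamma^{(1)}(r)\rangle=(1-o(1))\sigma^2$, uniformly in $r\in[0,1]$ and in the design. It follows that $\langle\phi,2u+v\rangle=(3-o(1))\sigma^2$, so
$$\|2u+v\|^2\ge(9-o(1))\,\sigma^2/\ell .$$
Together with (2.7), this gives $\rho^2(1+C\rho)\ge(144-o(1))/\ell$, which proves the lower bound. ∎

### 2.5 The radius for an arbitrary measure

We now show that no nondegenerate measure improves on the order in Theorem 2.2. Since $H$ may have atoms and long gaps, the strata must be placed with care. The first lemma verifies (c.1) wherever $h$ is not too small.

**Lemma 2.4.** *For large $\ell$, condition (c.1) holds with $K=C\log^2\ell$ at every $s_j\ge1$ for which $h(s_j)\ge\ell^{-3}$.*

*Proof.* Let $T=6\log\ell$, $z_j=e^{s_j}y$ and $|s-s_j|\le1/T$. Where $z_j\le T$, we have $|z-z_j|\le2$ and $z\le2z_j$. Hence $|\dot g_s|+|\ddot g_s|\le CT^2g_{s_j}$ there. Where $z_j>T$, we have $z\ge0.9z_j$, and so
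$$(|\dot g_s|+|\ddot g_s|)^2\le Ce^{-z_j}\le C\ell^{-3}z_je^{-z_j/2}.$$
By (2.1), the integral over this second region is at most $C\ell^{-3}\le Ch(s_j)$. ∎

Let $\bar z(s)$ and $\nu(s)$ be the mean and variance of $z=e^sy$ under the probability measure $g_s^2\,dH/h(s)$. Then $q=\nu h$, and differentiation gives
$$\frac{d}{ds}\log h=2-2\bar z,\qquad\frac{d\bar z}{ds}=\bar z-2\nu .$$
Eliminating the undifferentiated $\bar z$ and integrating, we obtain
$$\int_1^N\nu(s)\,ds=\frac{N-1}2-\frac14\log\frac{h(N)}{h(1)}-\frac{\bar z(N)-\bar z(1)}2 . \tag{2.8}$$

For an integer $i\ge1$, call the interval $[i,i+1]$ *good* if $\int_i^{i+1}\nu\ge1/4$. In the $j$th good interval, choose a point $s_j$ at which $\nu_j=\nu(s_j)$ equals this integral. These points do not depend on $R$. The next lemma says that the functions $g_{s_j}$ overlap only boundedly.

**Lemma 2.5.** *For any finitely many real numbers $\pi_j$, $\ \|\sum_j\pi_jg_{s_j}\|^2\le15\sum_j\pi_j^2h_j$.*

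*Proof.* Let $\lambda_j=e^{s_j}$ and $\psi(\lambda)=\log\int y^2e^{-2\lambda y}dH$. The second derivative of $\psi$ is $4\nu(\log\lambda)/\lambda^2$. For $j<k$, the correlation $r_{jk}=\langle g_{s_j},g_{s_k}\rangle/\sqrt{h_jh_k}$ satisfies
$$-\log r_{jk}=\frac{\psi(\lambda_j)+\psi(\lambda_k)}2-\psi\Big(\frac{\lambda_j+\lambda_k}2\Big)=2\int_{\lambda_j}^{\lambda_k}\min(\lambda-\lambda_j,\lambda_k-\lambda)\,\frac{\nu(\log\lambda)}{\lambda^2}\,d\lambda .$$
The minimum is at least $\lambda/2$ when $\log\lambda\in[s_j+1,s_k-1]$. For $k-j\ge4$, this interval contains at least $k-j-3$ good intervals, so $r_{jk}\le e^{-(k-j-3)/4}$. Every row of the symmetric matrix $(r_{jk})$ therefore has sum at most $7+2\sum_{i\ge1}e^{-i/4}<15$. This bounds its operator norm. ∎

**Theorem 2.3.** *Assume (h.1) and (h.2).*

*(i) If $H$ is a point mass, then $\beta_0$ is the only stationary point of $M$, for every design.*

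*(ii) Otherwise, $\limsup_{R\to\infty}\rho_H(R)\sqrt{\log R}\le93$.*

*(iii) If $H$ is nondegenerate and $H((0,1])<\infty$, then $\rho_H(R)\sqrt{\log R}\to0$.*

*Proof.* (i) Let $H$ be concentrated at $y_0$. Then $M$ is a positive multiple of $\Phi'\Sigma^{-1}\Phi$, where $\Phi(\beta)=\mathbb E_\xi[x(F_{x'\beta}-F_{x'\beta_0})(y_0)]$. The Jacobian $\mathbb E_\xi[xx'g_{x'\beta}(y_0)]$ is positive definite. Stationarity therefore forces $\Phi=0$, and Lemma 2.1 gives $\beta=\beta_0$.

(ii) Consider first those large $R$ for which $h<\ell^{-3}$ somewhere on $[1,\ell-1]$. By continuity, $h(s_2)=\ell^{-3}$ at some $s_2$ in that interval. Remark 2.1 and Lemmas 2.2 and 2.4 give $\rho_H(R)=O(\ell^{-3/4})$. This suffices for both (ii) and (iii).

For the remaining $R$, we have $h\ge\ell^{-3}$ on $[1,\ell-1]$. Put $N=\lfloor\ell\rfloor-1$. By (2.1), $h(N)$ is bounded above. By Lemma 2.4,
$$|1-\bar z(N)|=|\langle g_N,\dot g_N\rangle|/h(N)\le C\log^2\ell .$$
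Hence (2.8) gives $\int_1^N\nu\ge(1/2-o(1))\ell$. Use as strata the points $s_j$ of the good intervals contained in $[1,N]$. The other intervals contribute at most $\ell/4$ to the integral. With $U=\sum_j1/h_j$ and $V=\sum_j\nu_j^2h_j$, we therefore have
$$\sqrt{UV}\ge\sum_j\nu_j\ge(1/4-o(1))\ell . \tag{2.9}$$

Choose $\pi_j$ proportional to
$$w_j=\frac1{Uh_j}+\frac{\nu_j}{\sqrt{UV}} .$$
Since $1\le\sum_jw_j\le2$, we have $w_j/2\le\pi_j\le w_j$. Also $\sum_jw_j^2h_j\le4/U$. By Lemma 2.5,
$$m\le\frac{60}U\le60\min_jh_j,\qquad Q=\sum_j\pi_j\nu_jh_j\ge\frac12\sqrt{V/U},\qquad \varepsilon^2\le\frac{120}{\sqrt{UV}} . \tag{2.10}$$
Moreover, $\sum_j\pi_jh_j\le4Q$ because $\nu_j\ge1/4$. Thus (c.1)–(c.3) hold with $K=C\log^2\ell$. Lemma 2.2 yields
$$\rho_H(R)^2\le(18\cdot480+o(1))/\ell ,$$
and $18\cdot480<93^2$.

(iii) Put $z_j=e^{s_j}y$. By Jensen's inequality, $\nu_j^2h_j\le\int z_j^6e^{-2z_j}dH$. The points $s_j\ge1$ come from distinct unit intervals, so $\sum_jz_j^6e^{-2z_j}\le Ce^{-y}$. Under the extra assumption, the series $\sum_j\nu_j^2h_j$ over all good intervals therefore converges. For every fixed $j_0$, (2.9) and the Cauchy–Schwarz inequality give
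$$(1/4-o(1))\ell\le\sum_{j<j_0}\nu_j+\Big(U\sum_{j\ge j_0}\nu_j^2h_j\Big)^{1/2}.$$
Since $j_0$ is arbitrary, $\sqrt U/\ell\to\infty$. As $V\ge\nu_1^2h_1>0$, (2.10) gives $\varepsilon^2=o(1/\ell)$. ∎

*Remark 2.2.* The exception in (i) has a statistical cost. With a point mass at $y_0$, the estimator uses only the indicators $\mathrm I(Y_i\le y_0)$. An indicator carries Fisher information $z^2/(e^z-1)<0.65$ about its log rate, where $z=e^sy_0$. The full response carries information $1$.

## 3 Computational aspects of MD estimation

### 3.1 Other weights proportional to the design matrix

One might hope to remove the traps by taking $\mathbf D=n^{-1/2}\mathbf X\mathbf B'$ with another nonsingular matrix $\mathbf B$. The limiting distance is then
$$M_{\mathbf B}(\beta)=\big\|\mathbf B\,\mathbb E_\xi[x(F_{x'\beta}-F_{x'\beta_0})]\big\|^2 ,$$
and Lemma 2.1 holds with the same proof. Consider two classes of measures, which together contain Kim's three measures and $dy/y$.

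**(h.3)** $H$ is nondegenerate and $\sup_{y>0}H([y,2y])<\infty$.

**(h.4)** $H$ has a bounded density with a positive limit at infinity.

**Theorem 3.1.** *Assume (h.3) or (h.4), and let $0<\zeta<\tau_0$. There is a four-point design in $\mathbb R^2$ with the following property. For every nonsingular $\mathbf B$, there are a parameter $\beta_0$ and design points $x_+,x_-$ such that $(x_+-x_-)'\beta_0=2\tau_0$, while $M_{\mathbf B}$ has a trap on which $|(x_+-x_-)'\beta+2\tau_0|\le\zeta$.*

*Proof.* Let
$$\Psi(\alpha,\tau)=\|F_{\alpha+\tau}+F_{\alpha-\tau}-F_{\tau_0}-F_{-\tau_0}\| ,$$
where the norm is taken with respect to $H$ under (h.3) and to Lebesgue measure under (h.4). The point $(0,-\tau_0)$ is a zero of $\Psi$. It is isolated, because $g_{\tau_0}$ and $g_{-\tau_0}$ are linearly independent. Fix a closed disc around it, of radius at most $\zeta/2$, on whose boundary $\Psi>0$.

Give relative mass $1$ to each of $(1,\pm\epsilon)$ and relative mass $\omega$ to each of $\Lambda(\pm\epsilon,1)$. Scale the columns $b_1,b_2$ of $\mathbf B$ so that $\max(|b_1|,|b_2|)=1$. Up to a positive factor, $\sqrt{M_{\mathbf B}}$ equals
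$$\Big\|\sum_\pm(b_1\pm\epsilon b_2)\Delta_\pm+\omega\Lambda\sum_\pm(b_2\pm\epsilon b_1)\widetilde\Delta_\pm\Big\|, \tag{3.1}$$
where $\Delta_\pm$ and $\widetilde\Delta_\pm$ denote $F_{x'\beta}-F_{x'\beta_0}$ at the two pairs of points.

In each case below we choose affine coordinates $(\alpha,\tau)$ and let $\beta_0$ correspond to $(0,\tau_0)$. We show that a positive multiple of (3.1) tends to $\Psi$ as $\epsilon\to0$, uniformly on the disc and in $\mathbf B$. The disc is then a trap for small $\epsilon$. In each case one of the two pairs has log hazard ratio $2\tau$, and we take that pair as $x_\pm$.

Under (h.3), the integral $\int g_s\,dH$ is bounded in $s\in\mathbb R$. Hence
$$\|F_s-F_t\|\le C\min(|s-t|,|s-t|^{1/2}).$$
Take $\Lambda=\epsilon^{-8}$ and $\omega=\epsilon^{14}$, so that $\omega\Lambda=\epsilon^6$.

- If $|b_1|=1$, put $\beta=(\alpha,\tau/\epsilon)$. The first term in (3.1) has norm $\Psi+O(\epsilon)$. The second has norm $O(\epsilon^6\epsilon^{-9/2})$.
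- Otherwise $|b_2|=1$, and we put $\beta=(\tau/\epsilon,\alpha)/\Lambda$. The second term has norm $\epsilon^6(\Psi+O(\epsilon))$. The first has norm $O(\epsilon^7)$.

Under (h.4), take $\Lambda=\omega=1$. By symmetry, assume $|b_1|=1$. Put $r=\epsilon^{-2}$ and $\beta=(\alpha-r,\tau/\epsilon)$. Substituting $y\mapsto e^ry$ and using dominated convergence shows that the first term has norm $e^{r/2}(\sqrt{k_\infty}\,\Psi+o(1))$, where $k_\infty$ is the limit of the density. The second pair has log rates $O(1/\epsilon)$. Its term therefore has norm at most $e^{C/\epsilon}=o(e^{r/2})$. ∎

### 3.2 Gradient descent from the origin

Return to Koul's weights, and consider the iteration
$$\beta^{(0)}=0,\qquad\beta^{(i+1)}=\beta^{(i)}-\eta\,\nabla\mathcal L(\beta^{(i)})/n .$$
This is the algorithm of Kim (2023, Section 3.1), with the step scaled by $1/n$ because the curvature of $\mathcal L$ grows like $n$. One extra predictor suffices to steer it into any given trap.

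**Theorem 3.2.** *Let $H$ be nondegenerate and satisfy (h.1) and (h.2). There are a design, a parameter $\beta_0$, design points $x_\pm$ and constants $c,\eta_0>0$ such that $(x_+-x_-)'\beta_0>0$ and, for every $0<\eta\le\eta_0$,*
$$\mathbb P\Big(\limsup_{i\to\infty}\,(x_+-x_-)'\beta^{(i)}\le-c\Big)\to1\qquad(n\to\infty).$$
*Under (h.3) or (h.4), five design points in $\mathbb R^3$ suffice. In that case, for any prescribed $0<\zeta<\tau_0$, the true log hazard ratio can be taken to be $2\tau_0$, while its iterates eventually stay within $\zeta$ of $-2\tau_0$ with probability tending to one.*

*Proof.* The proof of Theorem 2.3 supplies a design $\xi$, a true parameter $\beta_*$ and a trap $\mathcal T$ on which a log hazard ratio has the wrong sign. For the last two claims, use Theorem 3.1 with $\mathbf B=\Sigma^{-1/2}$ instead. Denote the limiting distance by $M_0$, and let $\beta_1$ minimize it over $\mathcal T$.

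Build a design with one more coordinate. Give the points $(x,x'\beta_1)$ relative masses $\omega\,\xi(\{x\})$, and give a new point $(0,1)$ relative mass $1$. Write the parameter as $(\theta,t)$, with true value $(\beta_*-\beta_1,1)$. The old points have log rates $x'(\theta+t\beta_1)$, and the new point has log rate $t$. The space of linear functions splits orthogonally between the old points and the new one. Hence the new limiting distance is $\widetilde M/(1+\omega)$, where
$$\widetilde M(\theta,t)=\varphi(t)+\omega M_0(\theta+t\beta_1),\qquad\varphi(t)=\|F_t-F_1\|^2 .$$
For $|t-1|\le2$,
$$(t-1)\frac{d\varphi}{dt}=2(t-1)\int_1^t\langle g_s,g_t\rangle\,ds\ge c(t-1)^2 .$$

Run the gradient flow of $\widetilde M$ from the origin, with time variable $r$. As long as $|\theta|\le1$ and $|t-1|\le2$, we have
$$|\theta(r)|\le C\omega r,\qquad|t(r)-1|\le e^{-cr}+C\omega ,$$
with constants independent of $\omega$. For small $\omega$, these bounds remain valid up to $r=\omega^{-1/2}$. At that time,
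$$\theta+t\beta_1=\beta_1+O(\sqrt\omega),\qquad t=1+O(\omega),\qquad\widetilde M=\omega M_0(\beta_1)+O(\omega^{3/2}).$$
On the boundary of $\widetilde{\mathcal T}=\{(\theta,t):\theta+t\beta_1\in\mathcal T,\ |t-1|\le1\}$, we have
$$\widetilde M\ge\min\{\omega\min_{\partial\mathcal T}M_0,\ c/2\}.$$
Fix $\omega$ small. The flow then reaches, in finite time, an interior point of $\widetilde{\mathcal T}$ at which $\widetilde M$ is strictly below its minimum over the boundary.

Fix a ball containing the unit neighborhoods of this finite trajectory and of $\widetilde{\mathcal T}$. By Lemma 2.1, $\mathcal L/n$ and its gradient converge uniformly on the ball in probability. With probability tending to one, the gradient and Hessian are bounded there by a fixed constant.

By the standard Gronwall estimate for Euler's method, the iterates follow the trajectory to within $O(\eta)+o_p(1)$. Choose $\eta_0$ small. Then, with probability tending to one, some iterate lies in $\widetilde{\mathcal T}$ and satisfies $\mathcal L<\min_{\partial\widetilde{\mathcal T}}\mathcal L$.

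After decreasing $\eta_0$ if necessary, each step from a point of $\widetilde{\mathcal T}$ stays in the ball. By the Hessian bound, $\mathcal L$ along that step does not exceed its value at the start of the step. The subsequent iterates therefore never cross $\partial\widetilde{\mathcal T}$. On $\widetilde{\mathcal T}$, the old points have the log rates of a parameter in $\mathcal T$, which gives all the claims. ∎

## 4 Conclusion

The local quadratic approximation does not make the smooth distance function safe to minimize from the origin. With Koul's weights and rates in $[1,R]$, the worst-case radius free of spurious minima has order $R^{-1/4}$ for Kim's measures. The measure $dy/y$ enlarges it to $(12+o(1))/\sqrt{\log R}$. Among measures satisfying (h.1) and (h.2), this order can be improved only by reducing each response to a single indicator.

These results concern worst-case designs and large $R$. They do not contradict the local theory of Kim (2023), and they make no claim about his simulation designs. They suggest starting the search from a consistent estimator, such as the maximum likelihood estimator. We have not determined whether some nondegenerate measure improves the constant $12$; Theorem 2.3 shows that none satisfying (h.1) and (h.2) can exceed $93$.
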